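\documentclass[12pt,pre,aps,preprint]{revtex4}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{{\cal G}}
\newcommand{\Rc}{{\cal R}_c}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1:} {\sl #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Decorrelation Theorem in High Dimensions: Ground States of the
Finite-Window Number Variance Problem Are Asymptotically Optimal Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number variance problem is the ground-state problem of a pair potential in
$\mathbb{R}^d$, whereas the quantizer problem involves many-body interactions.
We show that as $d\to\infty$ a solution of the first problem, for a spherical
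window holding a fixed mean number of points, also solves the second to relative
accuracy $o(1/d)$. This is finer than the gap between Zador's upper and lower
bounds. The reason is a decorrelation theorem valid for every statistically
homogeneous point process, lattices included. If the number variance in one such
window is at most $1+o(1)$ times its Poisson value, then the distances from a
random location to the points converge to those of a Poisson process, and the void
exclusion probability converges uniformly to the Poisson one. No hypothesis on
higher-order correlations is needed. We deduce that every periodic configuration,
with periods no shorter than the window diameter, whose number variance cannot be
lowered by relocating a single particle has a quantizer error within a factor
$1+O(d^{-3/2}\ln^6 d)$ of the minimum over all periodic configurations. The same
holds for almost all even unimodular lattices, weighted as in the mass formula. We
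also prove, for periodic configurations in every dimension, two inequalities that
relate the quantizer error to the covering radius and to the energy needed to
create vacancies.
\end{abstract}

\maketitle

\section{Introduction}

Several optimization problems of discrete geometry ask for the classical ground
states of point particles in $d$-dimensional Euclidean space $\mathbb{R}^d$, and it
is natural to ask when different problems have the same ground states. Minimizing
the variance of the number of points in a spherical window amounts to minimizing a
bounded repulsive pair potential \cite{To03}. Torquato \cite{To10} showed that the
covering and quantizer problems are also ground-state problems. Their energies are
built from the void exclusion probability $E_V(R)$, and they contain many-body
terms whose order grows with $d$. He observed that the best known solutions of the
quantizer problem and of the large-window number variance problem nevertheless
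coincide in many dimensions, including $d\le4$, $d=8$ and $d=24$. He also proposed
upper bounds on the quantizer error, based on an assumed inequality for the
conditional nearest-neighbor function.

A related theme is the {\it decorrelation principle} of Torquato and Stillinger
\cite{To06}. It asserts that in high dimensions the unconstrained correlations of a
disordered packing vanish, so that the density and the pair correlation function
carry all of the information. The principle is supported by solvable models and by
studies of particular periodic structures \cite{Za11}.

The focus of this paper is a form of this principle that holds for all homogeneous
point processes, ordered or not, and that explains why a pair potential can solve a
many-body problem. Fix the mean number of points in a spherical window and let
$d\to\infty$. We prove that if the variance of this number is asymptotically no
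larger than for a Poisson process, then the whole sequence of distances from a
random location to the points is asymptotically Poissonian. Ground states of the
number variance potential satisfy the hypothesis automatically. We deduce that they
minimize the quantizer error through relative order $1/d$.

The first statement cannot follow from moment inequalities. A count with mean $1$
and variance at most $1$ can vanish with any probability between $0$ and $1/2$,
whereas we find that the probability must tend to $1/e$. It also depends on the
shape of the window: for $\mathbb{Z}^d$ and a unit cubic window, both the variance
and the void probability are zero. What matters is that two points in a spherical
window are typically seen from its center in almost orthogonal directions.

The closest earlier results are the following. For Haar-random lattices, Poisson
statistics were derived from higher-order mean value formulas by Rogers, Schmidt and
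S\"odergren \cite{Ro58,Sc59,So11}. Ordentlich \cite{Or25} showed that lattices attain
Zador's upper bound \cite{Za82} on the quantizer error up to an exponentially small
relative error. His rate is better than ours, but our criterion applies to an
individual configuration and uses only its pair distances. Hoehner and Kur
\cite{Ho25} studied the optimality of random partial coverings of the sphere. Cohn
and de Courcy-Ireland \cite{Co18} proved that the mean-field value is the asymptotic
ground-state energy for wide Gaussian potentials, and our Lemma~1 is a linear
programming bound \cite{Co07} of the same kind. Poisson limits are deduced from pair
conditions for Gaussian extremes \cite{Be64} and under local dependence \cite{Ar89},
but neither structure is available here. Our use of thinning followed by dilation
is suggested by the classical thinning characterization of Cox processes \cite{Ka17}
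and by work on competing particle systems \cite{Ru05}.

We collect definitions in Sec.~\ref{def} and state the results in
Sec.~\ref{problems}. In Sec.~\ref{var}, we extract the two-body consequences of a
small number variance. In Sec.~\ref{near}, we pass from two-body to many-body
information and prove the decorrelation theorem. Section~\ref{quant} treats the
quantizer problem, and Sec.~\ref{conc} describes what remains open.

\section{Definitions and Preliminaries}
\label{def}

A point process is always statistically homogeneous (stationary) and, unless stated
otherwise, has unit number density. Coincident points are allowed and are counted
with multiplicity. A periodic configuration is regarded as a point process by giving
it a uniformly random translation. Expectation is denoted by $\E$.

A ball of radius $R$ has volume $v_1(R)=\omega_dR^d$, where
$\omega_d^{-2/d}\sim d/(2\pi e)$. Let $N(R)$ be the number of points in the ball of
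radius $R$ about the origin. The number variance and the void exclusion probability
are
\begin{equation}
\sigma^2(R)=\Var\, N(R),\qquad E_V(R)=\Pr[N(R)=0].
\end{equation}
For a Poisson process, $\sigma^2(R)=v_1(R)$ and $E_V(R)=e^{-v_1(R)}$.

The intersection volume of two balls of radius $R$ whose centers are a distance
$r\le 2R$ apart, divided by $v_1(R)$, is
\begin{equation}
\alpha(r;R)=c(d)\,I\Big(\frac{r}{2R}\Big),\qquad
I(t)=\int_t^1(1-u^2)^{(d-1)/2}\,du,\qquad c(d)=\frac1{I(0)},
\end{equation}
and $\alpha=0$ for $r>2R$. The intersection lies in a ball of radius
$\sqrt{R^2-r^2/4}$, so
\begin{equation}
\alpha(r;R)\le e^{-dr^2/(8R^2)}.
\label{gauss}
\end{equation}
For $0<t<1$ we also have
\begin{equation}
\frac{t\,(1-t^2)^{(d+1)/2}}{1+dt^2}\le I(t)\le\frac{(1-t^2)^{(d+1)/2}}{(d+1)\,t}.
\label{mills}
\end{equation}
The upper bound follows by inserting the factor $u/t$ in the integral. The lower
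bound holds because its left side vanishes at $t=1$ and has derivative
$-(1-t^2)^{(d-1)/2}[1-2(1-t^2)/(1+dt^2)^2]$.

Let $\nu(d{\bf r})=g_2({\bf r})\,d{\bf r}$ be the pair correlation measure. It may
have atoms; for a lattice it is the counting measure on the nonzero vectors. The
function $a_R({\bf r})=\alpha(|{\bf r}|;R)/v_1(R)$ is the probability density of the
difference of two independent uniform points of the ball. Writing $v=v_1(R)$, we
have
\begin{equation}
A(R)\equiv\frac{\E[N(R)(N(R)-1)]}{v^2}=\int a_R\,d\nu,\qquad
\sigma^2(R)=v+v^2[A(R)-1].
\label{A}
\end{equation}

Throughout the paper $v_0>0$ is fixed, and $R_0$ is defined by $v_1(R_0)=v_0$. The
letter $C$ denotes positive constants that depend only on $v_0$. Statements
involving $C$ hold for all $d\ge d_0(v_0)$.

\section{Problem Statements and Main Results}
\label{problems}

\subsection{Number Variance Problem}

The finite-window number variance problem asks for the configuration that minimizes
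$\sigma^2(R_0)$. By (\ref{A}), this is the ground state of the pair potential
$\alpha(r;R_0)$. We will use the much weaker hypothesis
\begin{equation}
\sigma^2(R_0)\le(1+\epsilon)\,v_0,\qquad 0\le\epsilon\le 1/4,
\label{H}
\end{equation}
and we set
\begin{equation}
\eta=\epsilon+d^{-1/2}\ln^{3/2}d.
\end{equation}

\stmt{Theorem 1}{Every point process that satisfies (\ref{H}) obeys
\begin{equation}
\sup_{R\ge0}\big|E_V(R)-e^{-v_1(R)}\big|\le C\eta\ln^3(1/\eta).
\label{main}
\end{equation}
If $d\to\infty$ and $\epsilon\to0$, then the numbers $v_1(|\bx|)$, with $\bx$ ranging
over the points, converge in distribution to a Poisson process of unit intensity on
$[0,\infty)$.}

\subsection{Quantizer Problem}

For a periodic configuration, let $\langle R^2\rangle$ and $\langle R_2^2\rangle$ be
the mean squared distances from a random location to the nearest and second-nearest
points, and let $\Rc$ be the covering radius. At unit density the quantizer error is
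\begin{equation}
\G=\frac{\langle R^2\rangle}{d}=\frac1d\int_0^\infty E_V(R)\,d(R^2).
\label{G}
\end{equation}
Let $\G_{min}$ be its infimum over all periodic configurations. Zador's bounds
\cite{Za82,To10} are
\begin{equation}
\frac{\G_Z}{\Gamma(2+2/d)}\le\G_{min}\le\G_Z,\qquad
\G_Z=\frac{\Gamma(1+2/d)}{d\,\omega_d^{2/d}},
\end{equation}
where $\G_Z$ is the error of the Poisson process. The two bounds differ at relative
order $1/d$, so an accuracy of $o(1/d)$ is needed to discriminate among good
quantizers.

\stmt{Theorem 2}{Every periodic configuration that satisfies (\ref{H}) obeys
\begin{equation}
\G\le\G_{min}\Big[1+C\Big(1+\frac{\Rc^2}{d}\Big)
\big(\epsilon+d^{-3/2}\ln^6d\big)\Big].
\end{equation}}

Some restriction on large holes is necessary, since a rare but enormous hole hardly
changes $\sigma^2(R_0)$. In the two applications below it holds automatically.

Consider configurations with a given period lattice, none of whose nonzero vectors
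is shorter than $2R_0$. Call such a configuration {\it stable} if $\sigma^2(R_0)$
cannot be lowered by moving one point, together with its periodic images, to any
other location. Every ground state is stable.

\stmt{Corollary 1}{Every stable configuration has
$1-Cd^{-2}\ln^4d\le\sigma^2(R_0)/v_0\le1$ and $\Rc<2R_0$. It satisfies (\ref{main})
with $\epsilon=0$, and
\begin{equation}
\G\le\G_{min}\big(1+Cd^{-3/2}\ln^6d\big).
\label{opt}
\end{equation}}

\stmt{Corollary 2}{(i) If lattices $\Lambda\subset\mathbb{R}^d$ of unit density
satisfy
\begin{equation}
\sum_{{\bf 0}\ne{\bf w}\in\Lambda}\alpha(|{\bf w}|;R_0)\le v_0+o(1/d)
\label{crit}
\end{equation}
as $d\to\infty$, then $\G(\Lambda)=\G_{min}[1+o(1/d)]$.
(ii) Let $d$ be a multiple of $8$, and choose an even unimodular lattice with
probability proportional to $1/|{\rm Aut}(\Lambda)|$. Then (\ref{opt}) holds with
probability at least $1-Cd^{-1/2}\ln^4d$.}

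To compare with $\G_{min}$, rather than with $\G_Z$, we need a lower bound. It comes
from the first of the following two inequalities. The quantity
$\langle R_2^2-R^2\rangle$ is the total, per unit volume, of the energies needed to
remove each point by itself.

\stmt{Theorem 3}{Let $\beta_d=\sum_{k=1}^dk/(k+2)$. In every dimension, every periodic
configuration of any density obeys
\begin{equation}
\frac{\beta_d}{2}\,\langle R_2^2-R^2\rangle\le\langle R^2\rangle\le
\frac{\beta_d}{d}\,\Rc^2 .
\label{simplex}
\end{equation}
Moreover, for $0<p<1$,
\begin{equation}
\G_{min}\ge\G_Z\;p^{2/\beta_d}\Big(\ln\frac1{1-p}\Big)^{-2/d}.
\label{lower}
\end{equation}
In particular, $\G_{min}\ge\G_Z(1-Cd^{-2}\ln^2d)$.}

Both inequalities in (\ref{simplex}) are equalities for $\mathbb{Z}$ and for the
triangular lattice. The constants are those of a regular simplex, as in the covering
bound of Coxeter, Few and Rogers \cite{Co59} and in the conjectured quantizer bound of
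Conway and Sloane \cite{Co85}. For lattices, Magazinov \cite{Ma17} proved the
complementary inequality $\langle R^2\rangle\ge\Rc^2/3$.

\section{Results for the Number Variance Problem}
\label{var}

\subsection{Lower Bound on the Variance and Rarity of Large Holes}

\stmt{Lemma 1}{Every point process has $\sigma^2(R_0)\ge v_0(1-Cd^{-2}\ln^4d)$. If
(\ref{H}) holds and $v_1(R_1)=v_0d^{14}$, then
\begin{equation}
E_V(R_1)\le C(\epsilon+d^{-2}\ln^4d).
\label{tail}
\end{equation}}

\pf We may assume that $\sigma^2(R_0)$ is finite. Write $a=a_{R_0}$ and $A=A(R_0)$.
Let $N$ be the stationary field that counts the points within distance $R_0$ of a
given location. The heat operators $\sP_t=e^{t\Delta}$ act on square-integrable
stationary fields as self-adjoint operators with $0\le\sP_t\le1$. For any polynomial
$\mathsf T$ in these operators,
\begin{equation}
v_0^{-2}\,\E[N\,\mathsf TN]=(\mathsf Ta)({\bf 0})+\int\mathsf Ta\,d\nu .
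\label{quad}
\end{equation}
In particular, $\int\sP_ta\,d\nu\le v_0^{-2}\,\E N^2=A+1/v_0$.

Put $\lambda=2\ln d$, $t_0=4R_0^2\lambda/d^2$ and $\sP=\sP_{t_0}$, and split
\[
a=(1-\sP)^4a+[1-(1-\sP)^4]a .
\]
In Appendix~\ref{app} we show that
\begin{equation}
\Delta^4a\ge-Cd^6R_0^{-8}\,a .
\label{lap}
\end{equation}
Since $(1-\sP)^4a=\int_{[0,t_0]^4}\sP_{t_1+\cdots+t_4}\Delta^4a\,dt_1\cdots dt_4$, it
follows that
\begin{equation}
\int(1-\sP)^4a\,d\nu\ge-C\lambda^4d^{-2}(A+1/v_0).
\label{part1}
\end{equation}
For the other part we use (\ref{quad}), the inequalities $x\le1-(1-x)^4\le4x$ on
$[0,1]$, and the nonnegativity of the Fourier transform of $a$. They give
\begin{equation}
\int[1-(1-\sP)^4]a\,d\nu\ge1+V-4(\sP a)({\bf 0}),\qquad
V=\Var\big(\sP_{t_0/2}N/v_0\big).
\label{part2}
\end{equation}
By (\ref{gauss}), $v_0(\sP a)({\bf 0})\le(1+2\lambda/d)^{-d/2}\le2d^{-2}$. Adding
(\ref{part1}) and (\ref{part2}), we obtain
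\[
A\ge1+V-C(1+A)\,d^{-2}\ln^4d .
\]
This proves the first assertion. Under (\ref{H}) it also gives
$V\le C(\epsilon+d^{-2}\ln^4d)$.

At the origin, $\sP_{t_0/2}N/v_0$ equals $\sum_\bx h(\bx)$, where $h$ is the density of
${\bf Y}+\sqrt{t_0}\,{\bf g}$. Here $\bf Y$ is uniform in the window and $\bf g$ is an
independent standard Gaussian vector. Outside an event of probability at most
$2d^{-2}$, we have ${\bf Y}\cdot{\bf g}\le R_0\sqrt{2\lambda}$ and $|{\bf g}|^2\le2d$,
and then
\[
|{\bf Y}+\sqrt{t_0}\,{\bf g}|^2\le R_0^2(1+14\lambda/d)\le R_1^2 .
\]
Hence $\E\sum_{|\bx|>R_1}h(\bx)\le2d^{-2}$. If $N(R_1)=0$, then either
$\sum_\bx h(\bx)\le1/2$ or $\sum_{|\bx|>R_1}h(\bx)>1/2$. The inequalities of Chebyshev
and Markov now give $E_V(R_1)\le4V+4d^{-2}$. \done

\subsection{Almost Orthogonality of Pairs}

For $u=v_1(R)$, define
\begin{equation}
Q(u)=\frac1{u^2R^2}\,\E\sum_{\substack{\bx\ne\bx'\\|\bx|,|\bx'|\le R}}|\bx\cdot\bx'| ,
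\end{equation}
where the sum runs over ordered pairs of points.

\stmt{Lemma 2}{If (\ref{H}) holds and $v_0\le u=v_1(R)\le v_0d^2$, then
$A(R)\le1+C\eta$ and $Q(u)\le C\eta$.}

\pf Parametrize the radius as $R_X=R_0e^{X/d}$, and write $a_X$ and $A_X$ for $a_{R_X}$
and $A(R_X)$. We must treat $0\le X\le2\ln d$. For a pair at separation $r$, put
\[
q_X=1-\frac{r^2}{2R_X^2}.
\]
Where $a_X>0$ we have $-1<q_X\le1$ and $0\le\partial_Xq_X\le4/d$. With $t=r/(2R_X)$,
\[
\partial_X\ln a_X=-1+\frac{t(1-t^2)^{(d-1)/2}}{d\,I(t)},
\]
so (\ref{mills}) yields
\begin{equation}
\frac{-2q_X}{1+q_X}\le\partial_X\ln a_X\le\frac{2(1/d-q_X)}{1+q_X}.
\label{growth}
\end{equation}
Thus enlarging the window amplifies the pairs with negative $q$ and suppresses those
with positive $q$. We show that neither kind can carry much weight. Set
$\delta=6\sqrt{(\ln d)/d}$.

{\it Step 1: a crude bound.} Let $0<X\le d/3$ and $b=\sqrt{R_X^2-R_0^2}\le R_0$.
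Consider balls of radii $R_0$ and $b$ whose centers are $R_X$ apart. Their
intersection contains a double cone with base radius $R_0b/R_X$ and total height
$R_0+b-R_X\ge b/2$. Since $\omega_{d-1}\ge\omega_d/2$, its volume is at least
$v_1(b)e^{-X}/(4d)$. The intersection only grows as the centers approach each other.
Therefore $N(R_X)$ is at most $4de^X$ times the average of the field $N$ over a ball
of radius $b$. Taking second moments gives
\begin{equation}
A_X\le16d^2(A_0+1/v_0)\le Cd^2 .
\label{crude}
\end{equation}

{\it Step 2: negative $q$.} Let $X\le2\ln d$ and $X'=X+\delta d/8$. If $a_X>0$ and
$q_X\le-\delta$, then $q\le-\delta/2$ throughout $[X,X']$. By (\ref{growth}),
$a_{X'}\ge e^{\delta^2d/8}a_X=d^{9/2}a_X$. Applying (\ref{crude}) at $X'$, we find
\begin{equation}
\int_{q_X\le-\delta}a_X\,d\nu\le Cd^{-2}.
\label{neg}
\end{equation}
If instead $q_X>-\delta$, then $q\ge-2\delta$ throughout $[0,X]$, and (\ref{growth})
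gives
\begin{equation}
a_X\le e^{C\delta X}a_0\le(1+C\delta\ln d)\,a_0 .
\label{mid}
\end{equation}
Since $A_0\le1+\epsilon/v_0$, these two estimates prove $A_X\le1+C\eta$.

{\it Step 3: positive $q$.} If $q_0\ge\delta$, then (\ref{growth}) gives
$a_X\le e^{-q_0X/2}a_0$. Take $X=\ln d$. Then $1-e^{-q_0X/2}\ge q_0/2$, and
$A_X\ge1-1/(v_0d)$ because variances are nonnegative. Using (\ref{neg}) and
(\ref{mid}) for the remaining pairs, we get
\[
1-\frac1{v_0d}\le Cd^{-2}+(1+C\delta\ln d)A_0-\frac12\int_{q_0\ge\delta}q_0\,a_0\,d\nu .
\]
The last integral is therefore at most $C\eta$. On the set $q_X>-\delta$ we have
$|q_X|\le3\delta+q_0{\bf 1}[q_0\ge\delta]$. Together with (\ref{neg}) and (\ref{mid}),
this shows that
\begin{equation}
\int|q_X|\,a_X\,d\nu\le C\eta\qquad(0\le X\le2\ln d).
\label{absq}
\end{equation}

{\it Step 4: from $q$ to inner products.} Write $R=R_X$. For a pair at separation $r$,
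the center of a window containing both points ranges over a lens. Let $z$ be its
distance from the bisecting hyperplane, and let $m=R^2-\max(|\bx|^2,|\bx'|^2)\ge0$.
Then
\[
\bx\cdot\bx'=R^2q_X-m-rz .
\]
For given $z$, the center ranges over two $(d-1)$-dimensional balls of squared radius
$R^2-(r/2+z)^2$, so the mean of $m$ is at most $2R^2/(d+1)$. The density of $z$ is
proportional to $[R^2-(r/2+z)^2]^{(d-1)/2}$. Its logarithmic derivative is at most
$-(d-1)r/(2R^2)$, so the mean of $rz$ is at most $2R^2/(d-1)$. Hence
\[
Q(u)\le\int\Big(|q_X|+\frac4{d-1}\Big)a_X\,d\nu\le C\eta .
\]
\done

\section{Results for the Nearest-Neighbor Functions}
\label{near}

\subsection{Thinning Versus Dilation}

For a compactly supported function $f:[0,\infty)\to[0,1]$, let
\begin{equation}
\Psi[f]=\E\prod_\bx\big[1-f(v_\bx)\big],\qquad v_\bx=v_1(|\bx|).
\end{equation}
The choice $f={\bf 1}_{[0,v_1(R)]}$ gives $E_V(R)$, and a Poisson process has
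$\Psi[f]=e^{-\int f}$. Clearly $|\Psi[f]-\Psi[g]|\le\int|f-g|$. For $0<p\le1$, put
\[
f_p(v)=pf(pv).
\]
Then $\Psi[f_p]$ is the value of $\Psi[f]$ for the process obtained by retaining each
point with probability $p$ and rescaling to unit density. The next lemma bounds the
effect of this operation by a two-body quantity.

\stmt{Lemma 3}{Let $d\ge2$, and suppose that $N(R)$ has a finite second moment for
every $R$. Let $f$ be a step function with values in $[0,1]$ and total variation
$\|f\|$. Suppose that $f$ is constant on $[0,u_0)$, where $0<u_0\le u$, and vanishes
beyond $u$. Then for every integer $n\ge1$,
\begin{equation}
\big|\Psi[f]-\Psi[f_{e^{-n}}]\big|\le
e^2\|f\|\,(eu/u_0)^{2/d}\,u^2\sum_{j=1}^nQ(ue^j).
\label{thin}
\end{equation}}

\pf By approximation in $L^1$, it suffices to treat smooth $f$ with the same
properties. Consider the stationary vector field
\[
{\bf F}(\by)=\sum_\bx\frac{\by-\bx}{d}\,f_p(v_{\by-\bx})
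\prod_{\bx'\ne\bx}\big[1-f_p(v_{\by-\bx'})\big].
\]
Its derivatives are bounded by a constant times the square of a local count, so
$\E\,{\rm div}\,{\bf F}({\bf 0})=0$. The divergence of $\by f_p(v_\by)/d$ is
$f_p+vf_p'$, which is also $p\,\partial_pf_p$. The terms of the divergence in which
the derivative falls on the first two factors therefore have mean
$-p\,\partial_p\Psi[f_p]$. Evaluating the other terms gives the exact identity
\begin{equation}
p\,\partial_p\Psi[f_p]=-\E\sum_{\bx\ne\bx'}f_p(v_\bx)\,v_{\bx'}f_p'(v_{\bx'})\,
\frac{\bx\cdot\bx'}{|\bx'|^2}\prod_{\bx''\ne\bx,\bx'}\big[1-f_p(v_{\bx''})\big].
\label{identity}
\end{equation}
All of the many-body information is in the last product, which lies in $[0,1]$.

Integrate (\ref{identity}) against $dp/p$ over $e^{-j}\le p\le e^{1-j}$. Only pairs in
the ball of volume $ue^j$ contribute. Let $R$ be its radius. We have
$f_p\le e^{1-j}$, and for each $v$,
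\[
\int_{e^{-j}}^{e^{1-j}}|vf_p'(v)|\,\frac{dp}p
=\int_{e^{-j}}^{e^{1-j}}pv\,|f'(pv)|\,dp\le e^{1-j}\|f\| .
\]
A contributing point $\bx'$ has $v_{\bx'}\ge u_0e^{j-1}$, so
$R^2/|\bx'|^2\le(eu/u_0)^{2/d}$. The change of $\Psi[f_p]$ over this interval is thus
at most $e^{2-2j}\|f\|(eu/u_0)^{2/d}(ue^j)^2Q(ue^j)$. Summing over $j$ proves
(\ref{thin}). \done

\subsection{Proof of Theorem 1}

Second moments are finite for all radii, since any ball is covered by finitely many
windows. Let $\ell=\ln(1/\eta)$, and note that $1\le\ell\le\frac12\ln d$. Write
$u=v_1(R)$. For $u\le\eta$, the bounds $1-u\le E_V\le1$ prove (\ref{main}). For
$u\ge\ell$, it follows by monotonicity from the case $u=\ell$. So let
$\eta\le u\le\ell$, and take
\[
f={\bf 1}_{[0,u]},\qquad n=\lceil2\ell+\ln\max(1,v_0)\rceil,\qquad p=e^{-n}.
\]
Then $p\le\eta^2$ and $v_0\le u/p\le v_0d^2$.

If $ue^j\ge v_0$, Lemma 2 gives $Q(ue^j)\le C\eta$. If $ue^j<v_0$, we enlarge the ball
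to volume $v_0$ and obtain
\[
(ue^j)^2Q(ue^j)\le(v_0/\eta)^{2/d}v_0^2Q(v_0)\le C\eta .
\]
Hence Lemma 3 yields
\begin{equation}
|E_V(R)-\Psi[f_p]|\le C\eta(1+nu^2)\le C\eta\ell^3 .
\label{step}
\end{equation}

Let $Z=\sum_\bx f_p(v_\bx)$, so that $\E Z=\int f=u$. We have
\[
0\le e^{-Z}-\prod_\bx[1-f_p(v_\bx)]\le\frac12\sum_\bx f_p(v_\bx)^2\le\frac{pZ}{2},
\qquad |\E e^{-Z}-e^{-\E Z}|\le\frac12\Var\,Z .
\]
The variable $Z$ is $p$ times the number of points in the ball of volume $u/p$. By
(\ref{A}) and Lemma 2, $\Var\,Z\le pu+C\eta u^2$. Thus
$|\Psi[f_p]-e^{-u}|\le C\eta\ell^2$, which with (\ref{step}) proves (\ref{main}).

Now let $f$ be any fixed step function of compact support with values in $[0,1]$, and
let $\eta\to0$. With the same $n$, Lemmas 2 and 3 give
$\Psi[f]-\Psi[f_p]=O(\eta\ell)$. The variable $Z$ is a fixed linear combination of
rescaled counts of the kind just considered, so $\Var\,Z\to0$. Therefore
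$\Psi[f]\to e^{-\int f}$. This is convergence of Laplace functionals, which implies
convergence in distribution \cite{Ka17}. \done

\section{Results for the Quantizer Problem}
\label{quant}

\subsection{The Quantizer Error in Terms of Delaunay Edges}

We first prove (\ref{simplex}). All three of its members are continuous under small
displacements of the points. We may therefore pass to a large period and perturb the
configuration so that the points are distinct and every Delaunay cell is a simplex.

Let $T$ be a $k$-dimensional Delaunay simplex with volume $|T|$, circumcenter
${\bf c}_T$ and circumradius $\varrho$. Let $e(T)$ be the sum of its squared edge
lengths. The dual Voronoi face $F_T$ has dimension $d-k$ and lies in the flat through
${\bf c}_T$ orthogonal to $T$. For $\by\in F_T$, the squared distance to the
configuration is $s=\varrho^2+|\by-{\bf c}_T|^2$. Define
\begin{equation}
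\langle\psi\rangle_k=\frac1{\binom dk v_F}\sum_{\dim T=k}|T|\int_{F_T}\psi ,
\end{equation}
where the sum is over translation classes and $v_F$ is the volume of a fundamental
cell. A point has zero-dimensional volume $1$. The products $T\times F_T$ are, up to
scaling, the cells of Edelsbrunner's mixed complex \cite{Ed99}.

For $k\ge1$, let $T_0,\dots,T_k$ be the facets of $T$, and let
$\lambda_0,\dots,\lambda_k$ be the barycentric coordinates of ${\bf c}_T$, which may be
negative. Let ${\bf n}_i$ be the unit normal to $T_i$ that is parallel to $T$ and
points toward the opposite vertex. Then
${\bf c}_T={\bf c}_{T_i}+h_i{\bf n}_i$, where $h_i|T_i|=k\lambda_i|T|$. Moreover, $F_T$
is the facet of $F_{T_i}$ with outer normal ${\bf n}_i$, and
$(\by-{\bf c}_{T_i})\cdot{\bf n}_i=h_i$ on it.

Apply the divergence theorem to $(\by-{\bf c})\varphi(s)$ on each Voronoi face of
dimension $d-k+1$, and use $k\binom dk=(d-k+1)\binom d{k-1}$. For every smooth
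$\varphi$ and every translation-invariant function $\psi$ of the simplex, the result is
\begin{equation}
\Big\langle\psi(T)\Big[\varphi(s)+\frac{2(s-\varrho^2)\varphi'(s)}{d-k+1}\Big]
\Big\rangle_{k-1}=\Big\langle\varphi(s)\sum_i\lambda_i\psi(T_i)\Big\rangle_k .
\label{rec}
\end{equation}
We make three choices in (\ref{rec}).

First, $\psi=\varphi=1$ shows that $\langle1\rangle_k=1$ for all $k$.

Second, take $\psi=e$ and $\varphi=1$. If ${\bf r}_0,\dots,{\bf r}_k$ are the vertices of
$T$, then $\sum_i\lambda_i|{\bf r}_i-{\bf r}_j|^2=2\varrho^2$ for each $j$. Hence
$\sum_i\lambda_ie(T_i)=e(T)-2(k+1)\varrho^2$, and
\begin{equation}
\langle e\rangle_k-\langle e\rangle_{k-1}=2(k+1)\langle\varrho^2\rangle_k .
\label{e}
\end{equation}
Every simplex has $e(T)\le(k+1)^2\varrho^2$, the difference being $(k+1)^2$ times the
squared distance from the circumcenter to the centroid. The mean squared edge lengths
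$L_k=\langle e\rangle_k/\binom{k+1}2$ therefore satisfy
\begin{equation}
L_1\le L_2\le\cdots\le L_d\le\frac{2(d+1)}d\,\Rc^2 .
\label{mono}
\end{equation}

Third, take $\psi=1$ and $\varphi(s)=s$. This gives
\[
(d-k+2)\langle s\rangle_k=(d-k)\langle s\rangle_{k+1}+2\langle\varrho^2\rangle_k
\qquad(0\le k<d),
\]
while $\langle s\rangle_d=\langle\varrho^2\rangle_d$ and
$\langle s\rangle_0=\langle R^2\rangle$. Multiplying by $d-k+1$ and summing, we find
\[
(d+1)(d+2)\langle R^2\rangle=2\sum_{k=1}^d(d-k+1)\langle\varrho^2\rangle_k .
\]
Substitution of (\ref{e}) and summation by parts give the exact formula
\begin{equation}
\langle R^2\rangle=\frac1{2(d+1)}\sum_{k=1}^d\frac k{k+2}\,L_k .
\label{exact}
\end{equation}
With (\ref{mono}), this proves the second inequality in (\ref{simplex}). It also shows
that
\begin{equation}
L_1\le\frac{2(d+1)}{\beta_d}\,\langle R^2\rangle .
\label{L1}
\end{equation}

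Now consider the Voronoi cell $\cal V$ of a point, placed at the origin. Let its
facets have areas $S_j$ and correspond to neighbors at distances $l_j$. The part of
$\cal V$ on which the second-nearest squared distance exceeds the nearest by at least
$w$ is
\[
{\cal V}(w)=\{\by:2\by\cdot\bx\le|\bx|^2-w\ \mbox{ for all other points }\bx\}.
\]
By the Brunn--Minkowski inequality, $|{\cal V}(w)|^{1/d}$ is concave in $w$ as long as
the set is nonempty. The derivative of $|{\cal V}(w)|$ at $w=0$ is $-b$, where
$b=\sum_jS_j/(2l_j)$. Bounding the concave function by its tangent gives
\[
\int_0^\infty|{\cal V}(w)|\,dw\le\frac{d\,|{\cal V}|^2}{(d+1)\,b}
\le\frac1{2d(d+1)}\sum_jS_jl_j^3 .
\]
The last step is the Cauchy--Schwarz inequality applied to
$d|{\cal V}|=\sum_jS_jl_j/2$. When we sum over cells, each facet is counted twice, and
we obtain $\langle R_2^2-R^2\rangle\le L_1/(d+1)$. With (\ref{L1}), this proves the
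first inequality in (\ref{simplex}).

\subsection{Lower Bound on the Minimal Error}

Take a configuration of unit density with period lattice $\Lambda$. For a positive
integer $M$, let $r_M(\by)$ be the distance from $\by$ to $M\Lambda$. Let $N(\by,R)$ be
the number of points of the configuration within distance $R$ of $\by$. Define
\[
{\cal E}(p)=\mathop{\rm avg}_\by\int_0^{r_M(\by)^2}(1-p)^{N(\by,\sqrt s)}\,ds .
\]
Choose a multiple $M'$ of $M$ so large that no ball of radius $\max r_M$ contains two
distinct points congruent modulo $M'\Lambda$. Retain each class of points modulo
$M'\Lambda$ independently with probability $p$, and add the points of $M\Lambda$. The
result is periodic, and ${\cal E}(p)$ is the expectation of its $\langle R^2\rangle$.

In $-p\,{\cal E}'(p)$ the integrand is $pN(1-p)^{N-1}$, which is the probability that
the ball contains exactly one retained point. Hence $-p\,{\cal E}'(p)$ is at most the
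expectation of $\langle R_2^2-R^2\rangle$, and (\ref{simplex}) gives
\[
-p\,{\cal E}'(p)\le(2/\beta_d)\,{\cal E}(p).
\]
For the original configuration it follows that
$\langle R^2\rangle\ge{\cal E}(1)\ge p^{2/\beta_d}{\cal E}(p)$.

As $M\to\infty$, the fraction of space in which $r_M$ is below any fixed value tends
to zero. By Jensen's inequality,
\[
\liminf_{M\to\infty}{\cal E}(p)\ge\int_0^\infty(1-p)^{v_1(\sqrt s)}\,ds
=d\,\G_Z\Big(\ln\frac1{1-p}\Big)^{-2/d}.
\]
This proves (\ref{lower}). Finally, $2/\beta_d=2/d+O(d^{-2}\ln d)$, and the choice
$p=1/d$ completes the proof of Theorem 3. \done

\subsection{Proof of Theorem 2}

Regard $E_V$ as a function of $v=v_1(R)$. By (\ref{G}),
\[
\Gamma(1+2/d)\Big(\frac{\G}{\G_Z}-1\Big)
=\frac2d\int_0^\infty(E_V-e^{-v})\,v^{2/d-1}\,dv .
\]
We split the right side into three parts.

For $v\le1/d$ we use $E_V-e^{-v}\le v$, and this part is at most $2/d^2$.

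For $1/d\le v\le v_0d^{14}$ we use Theorem 1. This part is at most
$C\eta\,d^{-1}\ln^4d\le C(\epsilon+d^{-3/2}\ln^6d)$.

For larger $v$ we use $E_V\le E_V(R_1)$, and $E_V=0$ beyond the covering radius. By
(\ref{tail}), this part is at most
\[
\omega_d^{2/d}\,\Rc^2\,E_V(R_1)\le C(\epsilon+d^{-2}\ln^4d)\,\Rc^2/d .
\]
The claimed bound thus holds with $\G_Z$ in place of $\G_{min}$, and Theorem 3 allows
us to replace the one by the other. \done

\subsection{Number-Variance Ground States}

To prove Corollary 1, let a stable configuration have points
${\bf r}_1,\dots,{\bf r}_m$ in a fundamental cell of volume $m$. Let
\[
U_i(\by)=\sum_\bx\alpha(|\bx-\by|;R_0),
\]
where $\bx$ runs over all points other than ${\bf r}_i$ and its images. A point does not
interact with its own images, so $v_0A(R_0)=m^{-1}\sum_iU_i({\bf r}_i)$. Stability says
that $U_i$ attains its minimum at ${\bf r}_i$.

The average of $U_i$ over space is $(1-1/m)v_0$. Hence $A(R_0)\le1$, and (\ref{H})
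holds with $\epsilon=0$. The lower bound on the variance is Lemma 1. If
$\Rc\ge2R_0$, then every $U_i$ vanishes at a deepest hole. This forces $A(R_0)=0$,
contrary to Lemma 1. Thus $\Rc^2<4R_0^2\le Cd$, and Theorems 1 and 2 apply. \done

\subsection{Lattices}

To prove Corollary 2, note that by (\ref{A}) a lattice has
\[
\epsilon_\Lambda\equiv\frac{\sigma^2(R_0)}{v_0}-1
=\sum_{{\bf 0}\ne{\bf w}\in\Lambda}\alpha(|{\bf w}|;R_0)-v_0 .
\]
If $\epsilon_\Lambda\le o(1)$, then (\ref{tail}) shows that the image $K$ of the ball
of radius $R_1$ occupies more than half of the torus $\mathbb{R}^d/\Lambda$. Then $K$
meets $\by-K$ for every $\by$, so $\Rc\le2R_1\le C\sqrt d$. Part (i) now follows from
Theorem 2.

For part (ii), put $k=d/2$. By Siegel's formula \cite{Se73}, the weighted mean number
of vectors of squared length $2j$ is
\[
\frac{(2\pi)^k}{\Gamma(k)\zeta(k)}\sum_{i\mid j}i^{k-1}
\le\zeta(k-1)\,\frac{(2\pi)^k}{\Gamma(k)}\,j^{k-1}.
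\]
The mean of $A(R_0)$ is therefore at most $\zeta(k-1)\sum_{j\ge1}F(j)$. Here $F$ is the
probability density of $|{\bf Y}-{\bf Y}'|^2/2$, for independent uniform points
${\bf Y}$ and ${\bf Y}'$ of the window.

Given $|{\bf Y}|$ and $|{\bf Y}'|$, this variable is a constant minus
$|{\bf Y}||{\bf Y}'|\,t$, where $t$ has density proportional to $(1-t^2)^{(d-3)/2}$. The
fourth derivative of the latter density has $L^1$ norm at most $Cd^2$. Since
$\E(|{\bf Y}||{\bf Y}'|)^{-4}\le CR_0^{-8}\le Cd^{-4}$, we get $\int|F''''|\le Cd^{-2}$.
The Euler--Maclaurin formula gives $\sum_jF(j)\le1+Cd^{-2}$, so the mean of
$\epsilon_\Lambda$ is at most $Cd^{-2}$.

By Lemma 1, every lattice has $\epsilon_\Lambda\ge-Cd^{-2}\ln^4d$. Markov's inequality
then shows that $\epsilon_\Lambda\le d^{-3/2}$ with probability at least
$1-Cd^{-1/2}\ln^4d$. On this event $\Rc\le C\sqrt d$, and Theorem 2 gives (\ref{opt}).
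\done

\section{Concluding Remarks and Discussion}
\label{conc}

We have shown that in high dimensions a single two-body quantity can certify Poisson
void statistics. Consequently, the ground states of the finite-window number variance
potential, and even its single-particle-stable states, minimize the many-body
quantizer energy through relative order $1/d$. The mechanism is the identity
(\ref{identity}). Thinning and dilation differ only through the inner products of
pairs, and a small number variance forces these to be small. The hypothesis (\ref{H})
also holds, with $\epsilon=0$, for every homogeneous process with $g_2\le1$.

The results are asymptotic. They do not say that the two problems have exactly the
same minimizers in any dimension, and they do not treat the limit of infinite window
radius at fixed $d$. For the covering problem, Corollary 1 shows only that the
covering radius of a stable configuration is within a factor $2+o(1)$ of the smallest
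possible. The bound (\ref{lower}) does not settle the conjecture of Conway and Sloane
\cite{Co85}.

It remains open whether the densest lattice packings, or their duals, are
asymptotically optimal quantizers, as the low-dimensional comparisons of
Ref.~\cite{To10} suggest. By Corollary 2, it would suffice to verify the single
inequality (\ref{crit}) for their distance distributions.

\appendix

\section{Lower Bound on the Fourth Iterated Laplacian}
\label{app}

Here we prove (\ref{lap}). Choose units in which $2R_0=1$, and put
\[
w=r^2,\qquad y=\frac{w}{1-w},\qquad Y=1+y,\qquad n=\frac{d-1}2,\qquad
\theta=w\,\partial_w=yY\partial_y .
\]
For large $d$, the function $\alpha$ vanishes to order greater than $8$ at $r=1$. Near
the origin, its derivatives of order $j\le8$ are $O(r^{1-j})$ for $j\ge1$. Hence
$\Delta^4\alpha$ is an integrable function, and it suffices to prove
$\Delta^4\alpha\ge-Cd^6\alpha$ for $0<w<1$.

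On radial functions, $\Delta=4w^{-1}\theta(\theta+d/2-1)$. Iterating gives
\begin{equation}
\Delta^4\alpha=4^4w^{-4}\prod_{j=1}^4(\theta+d/2-j)\,J,\qquad J=w^4\partial_w^4\alpha .
\end{equation}
Since $-\partial_w\alpha=\frac12c(d)w^{-1/2}(1-w)^n$, the Leibniz rule shows that
\[
J=\tfrac12c(d)\,w^{1/2}(1-w)^n\,\Pi(y),
\]
where $\Pi$ is a cubic polynomial whose coefficients are positive and at most $Cd^3$.
Therefore
\[
J^{-1}(\theta+d/2-j)\,J=\theta+\chi+b_j,\qquad\chi=\frac d2(1-y),\qquad
b_j=\frac Y2-j+\theta\ln\Pi .
\]
For $i\ge1$, the quantities $(y\partial_y)^i\ln\Pi$ are the cumulants of a probability
distribution on $\{0,1,2,3\}$, so they are bounded independently of $d$ and $y$. Thus
\[
|\theta^ib_j|\le CY^{i+1}\quad(0\le i\le3),\qquad
|\theta^i\chi|\le CdY^{i+1}\quad(1\le i\le3).
\]

Apply the product of the four operators $\theta+\chi+b_j$ to the constant $1$. The
result is a sum of products of factors $\theta^i\chi$ and $\theta^ib_j$. If such a
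factor is given weight $i+1$, each product has total weight $4$. Every factor other
than the undifferentiated $\chi$ is at most $C(\sqrt d\,Y)^{i+1}$ in modulus.
Consequently,
\[
\Delta^4\alpha\ge4^4w^{-4}J\Big[\chi^4-C\sum_{i=1}^4|\chi|^{4-i}(\sqrt d\,Y)^i\Big].
\]
The bracket is nonnegative unless $|\chi|\le C\sqrt d\,Y$. In that case
$1/3\le w\le2/3$ for large $d$, and the bracket is at least $-Cd^2$. In this range,
the lower bound in (\ref{mills}) gives $J\le Cd^3c(d)(1-w)^n\le Cd^4\alpha$. Hence
$\Delta^4\alpha\ge-Cd^6\alpha$, as required. \done

\begin{thebibliography}{30}
\bibitem{To03}
S. Torquato and F. H. Stillinger, Phys. Rev. E {\bf 68}, 041113 (2003).
\bibitem{To10}
S. Torquato, Phys. Rev. E {\bf 82}, 056109 (2010); arXiv:1009.1443.
\bibitem{To06}
S. Torquato and F. H. Stillinger, Exp. Math. {\bf 15}, 307 (2006).
\bibitem{Za11}
C. E. Zachary and S. Torquato, J. Stat. Mech., P10017 (2011).
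\bibitem{Ro58}
C. A. Rogers, Proc. London Math. Soc. (3) {\bf 8}, 447 (1958).
\bibitem{Sc59}
W. M. Schmidt, Acta Math. {\bf 102}, 159 (1959).
\bibitem{So11}
A. S\"odergren, Math. Z. {\bf 269}, 945 (2011).
\bibitem{Or25}
O. Ordentlich, {\it The Voronoi spherical CDF for lattices and linear codes: New bounds
for quantization and coding}, arXiv:2506.19791.
\bibitem{Za82}
P. L. Zador, IEEE Trans. Inf. Theory {\bf 28}, 139 (1982).
\bibitem{Ho25}
S. Hoehner and G. Kur, {\it On the optimality of random partial sphere coverings in high
dimensions}, arXiv:2501.10607.
\bibitem{Co18}
H. Cohn and M. de Courcy-Ireland, Duke Math. J. {\bf 167}, 2417 (2018).
\bibitem{Co07}
H. Cohn and A. Kumar, J. Amer. Math. Soc. {\bf 20}, 99 (2007).
\bibitem{Be64}
S. M. Berman, Ann. Math. Statist. {\bf 35}, 502 (1964).
\bibitem{Ar89}
R. Arratia, L. Goldstein, and L. Gordon, Ann. Probab. {\bf 17}, 9 (1989).
\bibitem{Ka17}
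O. Kallenberg, {\it Random Measures, Theory and Applications} (Springer, Cham, 2017).
\bibitem{Ru05}
A. Ruzmaikina and M. Aizenman, Ann. Probab. {\bf 33}, 82 (2005).
\bibitem{Co59}
H. S. M. Coxeter, L. Few, and C. A. Rogers, Mathematika {\bf 6}, 147 (1959).
\bibitem{Co85}
J. H. Conway and N. J. A. Sloane, IEEE Trans. Inf. Theory {\bf 31}, 106 (1985).
\bibitem{Ma17}
A. Magazinov, {\it A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second
moment of a lattice Voronoi cell}, arXiv:1707.03809.
\bibitem{Ed99}
H. Edelsbrunner, Discrete Comput. Geom. {\bf 21}, 87 (1999).
\bibitem{Se73}
J.-P. Serre, {\it A Course in Arithmetic} (Springer, New York, 1973), Chap.~VII.
\end{thebibliography}

\end{document}
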